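# QUERY INFERENCE AT EVERY LEVEL OF QUANTIFIER ALTERNATION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper concerns the inductive inference of recursive functions by machines that put first order questions to a teacher. The model is due to Gasarch/Smith [9]. With plus and times, one block of quantifiers suffices to learn all recursive functions [9]. With plus and less, no machine learns all of them, however complicated its questions are (Gasarch/Pleszkoch/Solovay [8]). For languages of the latter kind one would like to know what each further block of quantifiers is worth.

Kinber/Zeugmann [11] gave an upper bound that holds at every level. Write $Q_d$ for questions with at most $d$ blocks of quantifiers, and $EX_c$ for inference with at most $c$ mind changes. Their elimination theorem (Theorems 13 and 14 of [11]) states that

$$Q_{d+1}EX_0[L]\subseteq Q_dEX[L]\qquad\text{and}\qquad Q_{d+1}EX_c[L]\subseteq Q_dEX[L]_{team}(c+1).$$

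They asked for which languages $L$ a team of $c$ machines is too small. Their own lower bounds apply to machines that are passive, use one block, or use at most two quantifiers. The subject was developed further for teams and anomalies [7], for oracles [17], and for other decidable languages [6]. As far as we know, it has nevertheless remained open for every $d\ge 2$ whether $Q_{d+1}EX[+,<]$ is larger than $Q_dEX[+,<]$ at all.

We prove a converse of the elimination theorem. It holds for every $d$ and for all languages $L$ from the base language up to Presburger arithmetic. We construct an effective coding $\Theta_d$ of functions on which questions with $d$ blocks reveal no more than passive data do, and for which

$$\Theta_d(U)\in Q_{d+1}EX_c[L]\iff\Theta_d(U)\in Q_dEX[L]_{team}(c+1)\iff U\in EX_{team}(c+1).$$

Consequently, the alternation hierarchy is strict at every level, and the team size $c+1$ is optimal at every level. We then determine all inclusions between the types $Q_dEX^a_c[L]$, where $a$ bounds the anomalies. The elimination theorem turns out to supply the only nontrivial one. Finally, we extend the separations by the number of quantifiers given in [11].

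Several ideas in the proofs come from elsewhere. Sparse sets were used to control addition by Lynch [13] and Schweikardt [15], and in query inference in [8]. Our removal of unrestricted quantifiers adapts the least witness argument of Cooper [5]. The game lemma is that of Thomas [18], carried from words to forests, and alternating trees as hard instances go back to Chandra/Harel [4]. Hiding information behind quantifiers is familiar from Marker [14]. What we add is a coding that hides the halting problem relative to the target function behind exactly $d+1$ quantifiers of the base language, while all Presburger questions with $d$ blocks remain effectively answerable.

## 2. Basic Definitions and Notations

Let $\mathbb N=\{0,1,2,\dots\}$. We write $\mathcal R$ for the set of recursive functions and $\mathcal R_{0,1}$ for its zero-one valued members. Fix an acceptable numbering $(\varphi_i)$ of the partial recursive functions. Let $\Phi_i^g$ be the $i$-th oracle machine with oracle $g$. We use the pairing function $\langle m,s\rangle=2^s(2m+1)-1$ and put $\pi(\langle m,s\rangle)=m$.

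The symbol $*$ counts as larger than every number. We write $\varphi_i=_a f$ if $\varphi_i$ is undefined or differs from $f$ on at most $a$ arguments (on finitely many if $a=*$). Proper inclusion is denoted by $\subset$, and incomparability by $\#$.

An *inductive inference machine* (IIM) reads $f(0),f(1),\dots$ and occasionally outputs a program, called a hypothesis. A *mind change* is a hypothesis that differs from the preceding one.

**Definition 1** (cf. [2, 3, 16]) Let $a,c\in\mathbb N\cup\{*\}$. A machine $EX^a_c$-*identifies* $f$ if its hypotheses converge, after at most $c$ mind changes, to some $i$ with $\varphi_i=_af$. It $BC$-*identifies* $f$ if from some time on its current hypothesis always computes $f$. A *team* identifies $f$ if one of its members does.

The corresponding collections of identifiable classes $U\subseteq\mathcal R$ are $EX^a_c$, $BC$ and, for teams of $n\geq 1$ machines, $EX^a_{team}(n)$. We call each of these a *criterion*. The indices $a=0$ and $c=*$ are omitted.

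The *base language* $\mathfrak L$ has the connectives, quantifiers over $\mathbb N$, equality, numerals, and a function symbol $\mathfrak F$ for the function to be inferred. Terms may be nested. A *question* is a sentence in prenex form.

**Definition 2** A language is *additive* if it extends $\mathfrak L$ by at most the successor $S$, the sum $+$, and finitely many relations definable in $(\mathbb N,+,<)$.

Thus $\mathfrak L$, $[S]$, $[<]$, $[S,<]$ and $[+,<]$ are additive. **From now on, $L$ denotes an arbitrary additive language.**

**Definition 3** (cf. [9, 11]) A *query inference machine* (QIM) is an algorithm that successively asks questions about $f$, receives their truth values, and occasionally outputs a hypothesis. For a criterion $I$, let $QI[L]$ consist of the classes that are $I$-identifiable by QIMs asking questions of $L$. A lower index $d$ on $Q$ allows at most $d$ blocks of like quantifiers per question. An upper index $k$ allows at most $k$ quantifiers per question. For teams we write $Q_dEX^a[L]_{team}(n)$.

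These restrictions are syntactic, so we may assume that a QIM obeys them whatever answers it receives. The values of $f$ can be found by quantifier-free questions, whence $I\subseteq Q_0I[\mathfrak L]$.

We need two groups of known facts. The first is the elimination theorem. It is stated in [11] for $a=0$, so we recall the argument.

**Fact A** For $c,d\in\mathbb N$ and $a\in\mathbb N\cup\{*\}$ we have $Q_{d+1}EX^a_c[L]\subseteq Q_dEX^a[L]_{team}(c+1)$.

*Proof.* Given a question with $d+1$ blocks, substitute numerals $\le t$ for the variables of its leading block in all possible ways, and ask the resulting questions. Take the disjunction of the answers if the block is existential, and their conjunction otherwise. This $t$-th guess is the true answer for almost all $t$.

At stage $t$, simulate the given QIM for $t$ questions, using the $t$-th guesses for questions with $d+1$ blocks. Member $l\le c$ of the team outputs the hypothesis held after exactly $l$ mind changes in this run, if there is one. Every initial part of the true run is reproduced at almost all stages. Hence the member whose $l$ is the true number of mind changes converges to the final hypothesis. q.e.d.

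**Fact B** Let $a,c\in\mathbb N$ and $n\ge1$.

1. $EX_{team}(n)\subset EX_{team}(n+1)$ (Smith [16]).
2. $EX_{team}(2)\setminus BC\ne\emptyset$ (Barzdin [2]).
3. $EX^*\subset BC$ (see Case/Smith [3]).
4. $EX_{c+1}\setminus EX^*_c\neq\emptyset$, and $EX\setminus\bigcup_{j\in\mathbb N}EX^*_j\ne\emptyset$ (cf. [3]).
5. Some $U\subseteq\mathcal R_{0,1}$ belongs to $EX^{a+1}_0\setminus EX^a$ (cf. [3]).

We need the zero-one valued form of (5), so we include its proof. Let $U$ consist of all $u\in\mathcal R_{0,1}$ that begin with $0^e1$ for an $e$ with $\varphi_e=_{a+1}u$. Clearly $U\in EX_0^{a+1}$.

Given an IIM $M$, define $\varphi_e$ by the Recursion Theorem, starting from $\sigma=0^e1$. In each stage, leave a gap of $a+1$ arguments after $\sigma$. For $t=1,2,\dots$, define $\varphi_e$ to be $0$ on the $t$ arguments following the gap. Continue until, for some $\tau\in\{0,1\}^{a+1}$, the current hypothesis of $M$ on $\sigma\tau0^t$ differs from that on $\sigma$. Then fill the gap with $\tau$ and start the next stage from $\sigma\tau0^t$.

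If all stages end, $M$ diverges on $\varphi_e\in U$. Otherwise all the functions $\sigma\tau0^\infty$ of the last stage lie in $U$, and $M$ has the same final hypothesis, or none, on all of them. For a suitable $\tau$ that hypothesis is wrong on the whole gap. So $U\notin EX^a$.

## 3. Results

Our first task is to remove addition from a question without creating new blocks. Put $p_0=0$ and $p_n=n!$ for $n\ge1$, and let $P=\{p_n\mid n\in\mathbb N\}$. For any $h:\mathbb N\to\mathbb N$ define

$$f_h(p_n)=p_{h(n)},\qquad f_h(x)=0\ \text{ for }x\notin P .$$

An *index formula* is a first order formula built from $<$, $=$, numerals and a symbol for $h$. The *rank* of a formula is the nesting depth of its quantifiers.

**Lemma 1** From a question $\psi$ of $L$ one can compute an index sentence $\psi'$ such that, for every $h$, the question $\psi$ is true of $f_h$ iff $(\mathbb N,<,h)\models\psi'$. Any one of the following can be guaranteed in addition.

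1. If $\psi$ has at most $d$ blocks, then $\psi'$ is prenex with at most $d$ blocks.
2. If $\psi$ has at most $k$ quantifiers, then $\psi'$ has rank at most $2^k-1$.
3. If $\psi$ has a single block of at most $k$ quantifiers, then so has $\psi'$.

*Proof.* In this proof, terms are built from variables and rational constants by addition, multiplication by rational constants, and $\mathfrak F$. The symbol $\mathfrak F$ denotes $f_h$, extended by $0$ to all rationals. Atoms have the form $t>0$ or $t\in\mathbb Z$. By Presburger's quantifier elimination, each relation of $L$ is a Boolean combination of linear inequalities and congruences. So the matrix of $\psi$ can be written as a Boolean combination of atoms.

Call a formula *restricted* if it is built from quantifier-free formulas by $\wedge$, $\vee$, $\exists z\in P$ and $\forall z\in P$.

*Step 1: Removing one unrestricted quantifier.* Let $\theta(x,\bar y)$ be restricted and of rank $q$. We compute a finite set $T$ of terms in $\bar y$ and new variables $v_0,\dots,v_q$ such that, for all $h$ and all natural numbers $\bar y$,

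$$\exists x\,\theta(x,\bar y)\iff\exists v_0,\dots,v_q\in P\ \bigvee_{t\in T}\big[t\in\mathbb Z\wedge t+1>0\wedge\theta(t,\bar y)\big].\tag{E}$$

Rename the bound variables of $\theta$ so that quantifiers at depth $i$ bind $z_i$. To each term $t$ assign a rational number $\kappa_t$ and a term $t^\circ$ not containing $x$, as follows.

- For $t=x$, let $\kappa_t=1$ and $t^\circ=0$.
- For a constant or another variable, let $\kappa_t=0$ and $t^\circ=t$.
- Extend both assignments linearly to sums and rational multiples.
- For $t=\mathfrak F(s)$, let $\kappa_t=0$. Let $t^\circ=\mathfrak F(s^\circ)$ if $\kappa_s=0$, and $t^\circ=0$ otherwise.

Given values of $\bar y$ and $\bar z$, call $x$ *special* if $\kappa_sx+s^\circ\in P$ for some subterm $s$ of $\theta$ with $\kappa_s\ne0$. If $x$ is not special, induction on terms gives $t=\kappa_tx+t^\circ$ for all subterms $t$ of $\theta$.

Choose an integer $m\ge1$ such that $m\kappa_t\in\mathbb Z$ for all these subterms. Choose an integer $D\geq 1$ such that $Dt^\circ/\kappa_t$ is integer valued whenever $\kappa_t\neq0$. This is possible because $t^\circ$ is a rational linear combination of $1$, variables and values of $\mathfrak F$. Let $T$ consist of $0,\dots,m-1$ and all terms

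$$\frac{v_0-t^\circ(\bar y,v_1,\dots,v_q)}{\kappa_t}+\frac jD ,$$

where $t$ is a subterm of $\theta$ with $\kappa_t\ne0$, and $j\in\{0,\dots,mD\}$.

The implication from right to left in (E) is clear. For the converse, let $x$ be the least witness. We may assume $x\ge m$. Then $\theta(x-m,\bar y)$ is false. Hence, for some $\bar z\in P^q$, some atom of $\theta$ has different truth values at $x$ and at $x-m$. Take $(v_1,\dots,v_q)=\bar z$.

Case 1: $x$ or $x-m$ is special. Then $x$ is the value of a term of $T$, with a suitable $v_0\in P$ and with $j=0$ or $j=mD$.

Case 2: Neither is special. The two values of the term $t$ in our atom then differ by the integer $m\kappa_t$. So the atom is $t>0$, we have $\kappa_t\ne0$, and $x-m\le-t^\circ/\kappa_t\le x$. Thus $x$ is the value of a term of $T$ with $v_0=0$.

This proves (E). Universal quantifiers are handled dually.

*Step 2: Counting quantifiers.* Apply Step 1 to the quantifiers of $\psi$ from the inside out. We get an equivalent restricted sentence. Along each branch of its syntax tree, every original quantifier has been replaced by quantifiers of the same type. Hence the sentence has a prenex form with no more blocks than $\psi$.

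Each application takes rank $q$ to rank at most $2q+1$, which gives the bound $2^k-1$.

If $\psi$ has a single block, we instead move each newly obtained restricted quantifier to the front before treating the next quantifier. Then always $q=0$, and the number of quantifiers does not grow.

*Step 3: Passing to indices.* Replace each variable ranging over $P$ by $p_i$, with $i$ a variable ranging over $\mathbb N$. It remains to express every atom by a quantifier-free index formula.

First consider an expression

$$\lambda=(\gamma_0+\gamma_1p_{\tau_1}+\dots+\gamma_lp_{\tau_l})/\gamma ,$$

where $\gamma\geq 1$ and the $\gamma_j$ are integers, and the $\tau_j$ are terms of the index language. Let $K=\gamma+|\gamma_0|+\dots+|\gamma_l|$. For $n>K$, the number $p_n$ is divisible by $\gamma$, and $p_n>Kp_{n-1}\ge K$.

Distinguish finitely many cases, according to the order and equality relations among the $\tau_j$, which of them exceed $K$, and the values of the others. Each case has a quantifier-free description and determines whether $\lambda\in\mathbb Z$. It also determines the sign of $\lambda$. Indeed, collect the summands with equal indices. If a nonzero coefficient remains at an index above $K$, the largest such index determines the sign. Otherwise $\lambda$ is a known rational number. Thus $\lambda\in\mathbb Z$, $\lambda>0$ and $\lambda=0$ are expressible without quantifiers.

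The same estimate, applied to $\gamma\lambda-\gamma p_n$, shows that $\lambda\ne p_n$ if $n>K$ and $n$ differs from all $\tau_j$. Therefore $\mathfrak F(\lambda)=p_{h(\tau)}$ if $\lambda-p_\tau=0$ for some $\tau$ among $\tau_1,\dots,\tau_l,0,\dots,K$, and $\mathfrak F(\lambda)=0$ otherwise. These conditions are expressible without quantifiers, as just shown. So the occurrences of $\mathfrak F$ in an atom can be removed from the inside out by case distinctions.

All steps are effective and independent of $h$. q.e.d.

Next we describe the functions $h$ to be used. A *forest* is a finite linearly ordered set in which each element is a *root*, is *idle*, or has a *parent*. A parent is an earlier element that is not idle. We regard a forest as a structure with the order, the parent relation, and predicates for the roots and the idle elements.

Let $\bullet$ be a single root and $\circ$ a single idle element. The forest $AB$ consists of $A$ followed by $B$, and $A^n$ consists of $n$ successive copies of $A$. The forest $[A]$ arises from $A$ by adding a new first element, which becomes the only root and the parent of all former roots.

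**Definition 4** Let $A_0,A_1,\dots$ be forests. Cut $\{1,2,\dots\}$ into consecutive intervals $J_0,J_1,\dots$, where $J_n$ consists of two elements $\alpha_n<\beta_n$ followed by a copy of $A_n$. The function $h=H(A_0,A_1,\dots)$ maps

- $0$, every $\alpha_n$ and every idle element to $0$,
- $\beta_n$ to $\alpha_{\pi(n)}$,
- every root of $A_n$ to $\beta_{\pi(n)}$,
- every other element to its parent.

**Lemma 2** Given forests $A_0,\dots,A_N$ and an index sentence, one can decide whether the sentence holds for $h=H(A_0,\dots,A_{N-1},A_N,A_N,A_N,\dots)$.

*Proof.* A structure whose domain and relations are recognized by synchronous finite automata has a decidable first order theory (see [10]). Write numbers in binary, most significant digit first and without leading zeros, with $0$ as the empty word. Then $<$ is the length-lexicographic order, and the pairs $(2^s(2m+1),m)$ are the pairs $(w10^s,w)$. Both relations are synchronously recognizable. Since $\pi$ and the numerals are definable from them, the theory of $(\mathbb N,<,\pi)$ with numerals is decidable.

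Represent the $j$-th element of $J_n$ by $(n,j)$, and $0$ by $(0,-1)$. Only finitely many $j$ occur. For fixed $j,j'$, the statements "$(n,j)$ is an element", "$(n,j)<(n',j')$" and "$h$ maps $(n,j)$ to $(n',j')$" are explicit formulas in $n,n'$ over $(\mathbb N,<,\pi)$. A quantifier over elements becomes a quantifier over $n$ and a finite disjunction or conjunction over $j$. This translates the given sentence into the decidable theory. q.e.d.

To compare forests we use the usual game for quantifier blocks. Fix $r\ge1$. For relational structures with distinguished tuples, write $(A,\bar a)\preceq_0(B,\bar b)$ if $\bar a$ and $\bar b$ satisfy the same atomic formulas. Write $(A,\bar a)\preceq_{d+1}(B,\bar b)$ if for every tuple $\bar a'$ of at most $r$ elements of $A$ there is a tuple $\bar b'$ in $B$ with $(B,\bar b\bar b')\preceq_d(A,\bar a\bar a')$.

Thus $A\preceq_dB$ means that Duplicator wins a game of $d$ rounds in which Spoiler starts in $A$, picks at most $r$ elements per round, and changes sides after each round. Write $A\equiv_dB$ if $A\preceq_dB$ and $B\preceq_dA$.

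By induction on $d$, the relation $\preceq_d$ is reflexive and transitive, and $A\preceq_{d+1}B$ implies $A\equiv_dB$. Moreover, if $A\equiv_dB$, then $A$ and $B$ satisfy the same prenex sentences with at most $d$ blocks of at most $r$ variables each.

**Lemma 3** (cf. [18]) Let $w_d=(r+1)^d-1$. The following hold for all forests.

1. If $A\preceq_dB$ and $A'\preceq_dB'$, then $AA'\preceq_dBB'$ and $[A]\preceq_d[B]$.
2. If $i,j\ge w_d$, then $A^i\equiv_dA^j$.
3. If $B\preceq_dA$ and $n\ge w_{d+1}$, then $A^{2n+1}\preceq_{d+1}A^nBA^n$.

*Proof.* (1) Duplicator plays separately in the parts, and answers a new root by the new root. This also works with distinguished tuples.

(2) The case $d=0$ is trivial. Let $i,j\ge w_{d+1}=(r+1)w_d+r$. Spoiler's first move meets $l\le r$ copies of $A$ in $A^i$. It leaves $l+1$ gaps, possibly empty, and one of them has at least $w_d$ copies.

Shorten every gap of more than $w_d$ copies to $w_d$ copies. At most $w_{d+1}\le j$ copies remain altogether. Now lengthen a gap of $w_d$ copies until the total is $j$. This defines Duplicator's answer in $A^j$. Corresponding gaps have equal lengths, or both have length at least $w_d$. The induction hypothesis and (1) complete the argument.

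(3) Put $w=w_{d+1}$ and $m=(r+1)(2w+1)$. By (2) it suffices to show $A^m\preceq_{d+1}A^nBA^n$. Divide $A^m$ into $r+1$ segments of $2w+1$ copies. Spoiler's first tuple $\bar a$ misses one segment. Replace the middle copy of that segment by $B$.

We obtain $C=A^iBA^j$ with $i,j\ge w$, and $(C,\bar a)\preceq_d(A^m,\bar a)$ by (1). By (1) and (2) we have $C\preceq_{d+1}A^nBA^n$. Hence some $\bar b$ satisfies $(A^nBA^n,\bar b)\preceq_d(C,\bar a)$. By transitivity, $\bar b$ is a winning answer. q.e.d.

We shall store one bit in each interval $J_n$.

**Definition 5** A *scheme* is a computable sequence of pairs $G_n(0),G_n(1)$ of forests. The two forests of a pair have the same ordered domain and agree except at one element, which is idle in exactly one of them. For $u:\mathbb N\to\{0,1\}$ put

$$h_u=H\big(G_0(u(0)),G_1(u(1)),\dots\big),\qquad\Gamma(u)=f_{h_u}.$$

The scheme is *opaque* for a set $\Psi$ of questions if one algorithm, given any $\psi\in\Psi$ and any oracle $u$, decides whether $\psi$ is true of $\Gamma(u)$.

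A formula $\rho(x)$ of $\mathfrak L$ *reads* the scheme if, for all $u$ and $m$,

$$\rho(p_{\beta_m})\text{ is true of }\Gamma(u)\iff u(\langle m,s\rangle)=1\text{ for some }s .$$

The numbers $\alpha_n,\beta_n$ are computable and independent of $u$. Furthermore, there are computable sequences $x_0<x_1<\dots$ and $y_n(0)\ne y_n(1)$ such that

$$\Gamma(u)(x_n)=y_n(u(n)),\qquad\Gamma(u)(x)=\Gamma(0^\infty)(x)\ \text{ for all other }x.\tag{C}$$

We use two kinds of schemes. Define

$$X_{0,n}=\circ,\quad Y_{0,n}=\bullet,\quad X_{k+1,n}=\big[X_{k,n}^{\,n}\,Y_{k,n}\,X_{k,n}^{\,n}\big],\quad Y_{k+1,n}=\big[X_{k,n}^{\,2n+1}\big].$$

By induction, $X_{k,n}$ and $Y_{k,n}$ differ at just one element, which is idle in exactly one of them. The *tree scheme of height* $d$ is

$$G_n(0)=X_{d,n}^{\,2n+1},\qquad G_n(1)=X_{d,n}^{\,n}\,Y_{d,n}\,X_{d,n}^{\,n}.$$

Next let $Z_t(i)=[\bullet^{\,t+i}\circ^{\,t+1-i}]$ for $i=0,1$. The *star scheme of size* $t$ is $G_n(i)=Z_t(i)$. The *growing star scheme* is $G_n(i)=Z_n(i)$.

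**Lemma 4**

1. The tree scheme of height $d$ is read by a prenex formula with $d+1$ quantifiers.
2. It is opaque for the questions of $L$ with at most $d$ blocks.
3. The growing star scheme is opaque for all questions of $L$.

*Proof.* (1) Let $\eta_0(x)$ be $x=x$, and let $\eta_{k+1}(x)$ be $\forall y[\mathfrak F(y)=x\to\neg\eta_k(y)]$. For $j\ge1$, the preimages of $p_j$ under $\Gamma(u)$ are exactly the $p_i$ with $h_u(i)=j$. We may therefore identify $j$ with $p_j$ when evaluating these formulas.

We claim that $\eta_k$ is true at the root of each copy of $Y_{k,n}$, and false at the root of each copy of $X_{k,n}$. For $k=0$ this holds because $X_{0,n}$ has no root. All children of the root of $Y_{k+1,n}$ are roots of copies of $X_{k,n}$. One child of the root of $X_{k+1,n}$ is the root of a copy of $Y_{k,n}$. This gives the induction step.

The preimages of $\beta_m$ are the roots of the forests $G_n(u(n))$ with $\pi(n)=m$. One of them satisfies $\eta_d$ iff $u(n)=1$ for such an $n$. So the prenex form of $\neg\eta_{d+1}$ reads the scheme.

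(2) Quantifier-free questions can be evaluated directly by (C). Let $d\ge1$, and let $\psi$ have at most $d$ blocks. Compute $\psi'$ by Lemma 1(1). By adding variables for subterms to the innermost block, we may assume that $h$ occurs only in atoms $h(x)=y$. So $h$ can be treated as a relation. Let $r$ bound the lengths of the blocks. Choose $N\ge w_{d+1}$ larger than all numerals in $\psi'$. We claim that

$$G_n(i)\equiv_dG_N(0)\qquad\text{for all }n\ge N\text{ and }i\in\{0,1\}.\tag{G}$$

Let $n\ge N$. Trivially $Y_{0,n}\preceq_0X_{0,n}$. By Lemma 3(3) and 3(1), induction gives $Y_{k,n}\preceq_kX_{k,n}$ for all $k\le d$. One more application of Lemma 3(3) gives $G_n(0)\preceq_{d+1}G_n(1)$. Hence $G_n(0)\equiv_dG_n(1)$.

By Lemma 3(1) and 3(2), induction on $k$ also gives $X_{k,n}\equiv_dX_{k,N}$ and $Y_{k,n}\equiv_dY_{k,N}$. Hence $G_n(0)\equiv_dG_N(0)$, and (G) follows.

Now put

$$h'=H\big(G_0(u(0)),\dots,G_{N-1}(u(N-1)),G_N(0),G_N(0),\dots\big).$$

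Then $(\mathbb N,<,h_u)\equiv_d(\mathbb N,<,h')$, even with the numerals of $\psi'$ as constants. Indeed, Duplicator answers $0$, the elements of $J_0,\dots,J_{N-1}$, and all $\alpha_n,\beta_n$ by their counterparts. In the $n$-th forest, $n\ge N$, she follows a strategy given by (G). The relations between an element of the $n$-th forest and an element outside it depend only on $n$, on the outside element, and on whether the first element is a root or idle. So the combined strategy wins.

Thus $\psi$ is true of $\Gamma(u)$ iff $\psi'$ holds for $h'$. By Lemma 2 this can be decided from $u(0),\dots,u(N-1)$.

(3) Given $\psi$, let $d\geq 1$ bound the number of its blocks, and choose $r$ and $N$ as above. For the growing star scheme, (G) follows directly from Lemma 3(1) and 3(2). The rest of the argument is unchanged. q.e.d.

It remains to choose the bits. For $g\in\mathcal R$ define $u_g\in\mathcal R_{0,1}$ by

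$$u_g(\langle\langle i,j\rangle,s\rangle)=1\iff\Phi^g_i(j)\text{ halts within }s\text{ steps}.$$

Given a scheme, put $\Theta(g)=\Gamma(u_g)$. The values of $\Theta(g)$ are uniformly computable from those of $g$. In particular, a program for $g$ can be effectively turned into one for $\Theta(g)$.

**Lemma 5** Let the scheme be opaque for $\Psi$, let $I$ be a criterion, and let $U\subseteq\mathcal R$.

1. If $\Theta(U)$ is $I$-identifiable by QIMs asking only questions from $\Psi$, then $U\in I$. For $U\subseteq\mathcal R_{0,1}$ the same holds with $\Gamma$ in place of $\Theta$.
2. If $U\in I$ and $I$ allows no anomalies, then $\Theta(U)\in I$.
3. If $U\subseteq\mathcal R_{0,1}$ and $U\in EX^a_c$, then $\Gamma(U)\in EX^a_c$.

*Proof.* By (C), programs for $u$ and for $\Gamma(u)$ can be effectively translated into each other without increasing the number of anomalies. Assertions (2) and (3) follow by translating data and hypotheses.

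For (1) we also need a translation from $\Theta(g)$ back to $g$. Fix $i_0$ such that, for all $g$, the computation $\Phi^g_{i_0}(\langle v,w\rangle)$ halts iff $g(v)=w$. Given a program $e$, let the program $\delta(e)$ act as follows on input $v$. It searches by dovetailing for $w,s$ such that

$$\varphi_e(x_n)=y_n(1),\qquad\text{where }n=\langle\langle i_0,\langle v,w\rangle\rangle,s\rangle ,$$

and outputs the first $w$ found.

If $\varphi_e$ agrees with $\Theta(g)$ on all arguments $x_n$ belonging to $v$ in this way, the output is $g(v)$. Different $v$ have disjoint sets of such arguments. Hence $\varphi_e=_a\Theta(g)$ implies $\varphi_{\delta(e)}=_ag$, for every $a\in\mathbb N\cup\{*\}$. This also shows that $\Theta$ is one-to-one.

An IIM reading $g$ can compute $u_g$. By opacity it can answer every question from $\Psi$ about $\Theta(g)$, after waiting for enough data. It simulates the QIM and outputs $\delta(e)$ whenever the QIM outputs $e$. This creates no additional mind changes or anomalies. A team is simulated member by member. The argument for $\Gamma$ is the same, with the translation given by (C). q.e.d.

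A machine that can use a reading formula is in a much better position, since it can solve the halting problem relative to $g$. The first learner below uses the amalgamation of programs from [3]. The other two follow the familiar learners that have a halting oracle [1] or questions with plus and times [9].

**Lemma 6** Let $\rho$ read the scheme, and let $c\in\mathbb N$.

1. If $U\in EX_{team}(c+1)$, then $\Theta(U)$ is $EX_c$-identifiable by questions $\rho(z)$, where $z$ is a numeral.
2. $\Theta(\mathcal R)$ is $EX$-identifiable by questions of the same form.
3. $\Theta(\mathcal R)$ is $EX_0$-identifiable by questions $\forall y[\mathfrak F(y)=z\to\rho(y)]$, where $z$ is a numeral.

*Proof.* Let $\Theta(g)$ be the function to be inferred. The question $\rho(p_{\beta_{\langle i,j\rangle}})$ tells whether $\Phi^g_i(j)$ halts. So the QIM can decide every statement that is uniformly recursively enumerable in $g$, as well as its negation.

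(1) Let the team $M_0,\dots,M_c$ identify $U$. For all $l\le c$ and $t,e\in\mathbb N$ in turn, the QIM decides the following statement:

> The current hypothesis of $M_l$ after reading $g(0),\dots,g(t)$ is $e$; on $g$, the machine $M_l$ never changes its mind afterwards; and there is no $x$ for which $\varphi_e(x)$ is defined and different from $g(x)$.

Its negation is uniformly recursively enumerable in $g$, so one question suffices. Let $E$ be the set of those $e$ for which a true statement has been found so far. Each $M_l$ contributes at most one element to $E$.

Whenever $E$ grows, the QIM forms a program that, on input $x$, runs all $\varphi_e(x)$ with $e\in E$ in parallel and returns the first result. It applies the translation from programs for $g$ to programs for $\Theta(g)$, and outputs the result.

At most $c+1$ hypotheses are output. Every member of $E$ computes a subfunction of $g$. If $g\in U$, then $E$ eventually contains a program for $g$. So the last hypothesis is correct.

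(2) The QIM starts with $e=0$. It outputs the translation of $e$ and tests, for $x=0,1,\dots$, whether $\varphi_e(x)$ is defined and equals $g(x)$. When a test fails, it passes to $e+1$. It settles on the least program for $g$.

(3) The preimages of $p_{\alpha_i}$ are the numbers $p_{\beta_{\langle i,j\rangle}}$, $j\in\mathbb N$. So the stated question with $z=p_{\alpha_i}$ tells whether $\Phi_i^g$ is total. From $e$ one can compute an $i$ such that $\Phi_i^g(j)$ halts iff $\varphi_e(j)$ is defined and equals $g(j)$. Thus the QIM can find the least $e$ with $\varphi_e=g$ before it outputs anything. q.e.d.

We can now prove the main theorem. Its second assertion is the converse of the elimination theorem announced in the introduction.

**Theorem 7** For every $d\in\mathbb N$ there is a one-to-one computable operator $\Theta_d:\mathcal R\to\mathcal R$ with the following properties, for all additive languages $L$, all $U\subseteq\mathcal R$ and all $c\in\mathbb N$.

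1. For every criterion $I$, if $\Theta_d(U)\in Q_dI[L]$, then $U\in I$.
2. The following are equivalent:
   - (i) $U\in EX_{team}(c+1)$;
   - (ii) $\Theta_d(U)\in Q^{d+1}_{d+1}EX_c[\mathfrak L]$;
   - (iii) $\Theta_d(U)\in Q_{d+1}EX_c[L]$;
   - (iv) $\Theta_d(U)\in Q_dEX[L]_{team}(c+1)$.
3. $\Theta_d(\mathcal R)\in Q^{d+1}_{d+1}EX[\mathfrak L]\cap Q^{d+2}_{d+2}EX_0[\mathfrak L]$.

*Proof.* Let $\Theta_d$ be the operator $\Theta$ of the tree scheme of height $d$. Assertion (1) follows from Lemmas 4(2) and 5(1).

In (2), Lemmas 4(1) and 6(1) show that (i) implies (ii). Trivially (ii) implies (iii). By Fact A, (iii) implies (iv). By (1), (iv) implies (i).

Assertion (3) follows from Lemmas 4(1), 6(2) and 6(3). q.e.d.

Separations between passive criteria now reappear at every level.

**Corollary 8** Let $d\in\mathbb N$ and $c\ge1$ be numbers. Each of the following sets is nonempty.

1. $Q^{d+1}_{d+1}EX_0[\mathfrak L]\setminus\bigcup_{j\in\mathbb N}Q_dEX^*_j[L]$
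2. $Q^{d+1}_{d+1}EX_1[\mathfrak L]\setminus\big(Q_dBC[L]\cup Q_dEX^*[L]\big)$
3. $Q^{d+1}_{d+1}EX_c[\mathfrak L]\setminus Q_dEX[L]_{team}(c)$
4. $Q^{d+2}_{d+2}EX_0[\mathfrak L]\setminus\big(Q_dBC[L]\cup Q_dEX^*[L]\cup\bigcup_{n\ge1}Q_dEX[L]_{team}(n)\big)$

In particular, $Q_dEX[L]\subset Q_{d+1}EX[L]$ and $Q_dBC[L]\subset Q_{d+1}BC[L]$.

*Proof.* Apply Theorem 7 and Fact B. For (1), take $U\in EX\setminus\bigcup_jEX_j^*$. For (2), take $U\in EX_{team}(2)\setminus BC$, and recall that $EX^*\subseteq BC$. For (3), take $U\in EX_{team}(c+1)\setminus EX_{team}(c)$. For (4), take $U=\mathcal R$, which by Fact B(1) and B(2) lies in no $EX_{team}(n)$ and not in $BC$. q.e.d.

Theorems 2, 4 and 12 of [11] are contained in the case $d=0$ of (1), (2) and (4), respectively. Assertion (3) answers the question raised after Theorem 14 of [11] for all additive languages. More precisely, we obtain the following.

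**Corollary 9** Let $d,e\in\mathbb N$, $c\in\mathbb N\cup\{*\}$ and $n\ge1$. Then

$$Q_dEX_c[L]\subseteq Q_eEX[L]_{team}(n)\iff d\le e\ \text{ or }\ (d=e+1\text{ and }c<n).$$

*Proof.* The condition is sufficient by Fact A. Corollary 8(4) excludes $d\ge e+2$. Corollary 8(3) excludes $d=e+1$ together with $c\ge n$. q.e.d.

For the complete comparison we must also know that further blocks cannot make up for fewer anomalies or fewer mind changes. Lower bounds against unrestricted questions originate in [8, 9], and related results appear in [6, 7, 17]. We claim no priority for the next lemma, which our coding yields at once. It contains Theorems 7, 8 and 10 of [11], without their restriction to one block.

**Lemma 10** Let $a,c\in\mathbb N$. The sets $EX_0^{a+1}\setminus QEX^a[L]$, $\;EX_{c+1}\setminus QEX^*_c[L]$ and $BC\setminus QEX^*[L]$ are nonempty.

*Proof.* Use the growing star scheme, Lemma 4(3) and Lemma 5. The first set contains $\Gamma(U)$ for the class $U$ of Fact B(5). The second contains $\Theta(U)$ for any $U\in EX_{c+1}\setminus EX^*_c$. The third contains $\Theta(U)$ for any $U\in BC\setminus EX^*$. q.e.d.

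**Theorem 11** Let $d,d'\in\mathbb N$ and $a,a',c,c'\in\mathbb N\cup\{*\}$. Then

$$Q_dEX^a_c[L]\subseteq Q_{d'}EX^{a'}_{c'}[L]$$

holds if and only if $a\le a'$ and one of the following conditions is satisfied:

1. $d\le d'$ and $c\le c'$;
2. $d=d'+1$, $c=0$ and $c'=*$.

*Proof.* Sufficiency is trivial under (1), and is Fact A under (2).

Suppose the inclusion holds. Its left side contains $EX^a_c$. So the first two assertions of Lemma 10 give $a\le a'$ and $c\le c'$. If $d\le d'$, we have (1). If $d>d'$, apply Corollary 8 at level $d'$. Its assertion (1) forces $c'=*$, assertion (2) forces $c=0$, and assertion (4) forces $d=d'+1$. q.e.d.

Finally we count individual quantifiers. Theorem 6 of [11] separates $k+1$ from $k$ quantifiers in one block, against machines with a bounded number of mind changes. Theorem 15 of [11] separates $Q^3_1EX_1$ from $Q^2_2EX$, and its generalization was left open. The next theorem contains the former result and extends it to behaviorally correct learners. It also gives separations of the latter kind for every $k$, with no restriction on alternations.

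**Theorem 12** Let $k\ge1$ and $K=2^{2^k}$. Then

1. $Q^{k+1}_1EX_1[\mathfrak L]\setminus Q^k_1BC[L]\ne\emptyset$,
2. $Q^{k+1}_1EX_1[\mathfrak L]\setminus Q^kBC[\mathfrak L]\ne\emptyset$,
3. $Q^{K}_1EX_1[\mathfrak L]\setminus Q^kBC[L]\ne\emptyset$.

Each assertion remains true if the pair $(EX_1,BC)$ is replaced by $(EX_0,EX^*_c)$ or by $(EX_{c+1},EX_{team}(c+1))$, for any $c\in\mathbb N$.

*Proof.* Consider the star scheme of size $t$. The root of its $n$-th forest has $t+u(n)$ children. So the scheme is read by the formula

$$\exists y_0\dots\exists y_t\Big[\bigwedge_{i<j}y_i\ne y_j\ \wedge\ \bigwedge_{i}\mathfrak F(y_i)=\mathfrak F(y_0)\ \wedge\ \mathfrak F(\mathfrak F(y_0))=x\Big],$$

which has one block of $t+1$ quantifiers. Take $t=k$ for (1) and (2), and $t=K-1$ for (3). By Lemmas 5(1) and 6(1) and Fact B, it suffices to prove that the scheme is opaque for the questions allowed on the right side.

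Let $\psi$ be such a question. For (1) compute $\psi'$ by Lemma 1(3), and otherwise by Lemma 1(2). Let $N$ exceed all numerals in $\psi$ and $\psi'$, and put $v=u(0)\dots u(N-1)0^\infty$. By Lemmas 1 and 2 we can decide whether $\psi$ is true of $\Gamma(v)$. We show that the answer for $\Gamma(u)$ is the same.

For $n\ge N$, the children of the root in $J_n$ form an interval, and so do the idle elements of $J_n$. Call these intervals *runs*. Each run has $t$ or $t+1$ elements. The runs of $h_u$ correspond to those of $h_v$ in the obvious way, and have the same union.

Outside the runs, $h_u$ and $h_v$ agree. On corresponding runs they are constant, with the same value. No run contains a value of either function or a numeral of $\psi'$.

Consequently, all quantifier-free formulas with these numerals, including those with nested terms, are preserved by every finite partial injection that

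- is the identity outside the runs, and
- maps elements of each run into the corresponding run, preserving their order.

Case (1). Every run has at least $k$ elements. So each $k$-tuple on either side is matched by such an injection. Hence $\psi'$ has the same truth value for $h_u$ and $h_v$.

Case (3). The rank of $\psi'$ is at most $q=2^k-1$, and $t\ge2^q$. Duplicator wins the ordinary Ehrenfeucht game of $q$ rounds on any two finite linear orders with at least $2^q$ elements (see [12], Chapter 3). She uses such a strategy in each pair of runs, and the identity elsewhere. This produces an injection of the above kind. So $\psi'$ again has the same truth value on both sides.

Case (2). Here we play $k$ rounds directly on $(\mathbb N,\Gamma(u))$ and $(\mathbb N,\Gamma(v))$, with the runs replaced by their images under $i\mapsto p_i$. These images have the properties listed above, and contain no numeral of $\psi$. Since $\mathfrak L$ has no order symbol, the injection need not preserve order. Duplicator answers a new element of a run by a new element of the corresponding run, repeats her answers to repeated elements, and uses the identity elsewhere. This is possible because each run has at least $k$ elements. So $\psi$ has the same truth value on both sides. q.e.d.

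For the base language, blocks and quantifiers are therefore independent resources.

**Corollary 13** Let $1\le d\le k$ and $1\le d'\le k'$. Then $Q^k_dEX[\mathfrak L]\subseteq Q^{k'}_{d'}EX[\mathfrak L]$ iff $d\le d'$ and $k\le k'$.

*Proof.* Sufficiency is trivial. If $d>d'$, apply Corollary 8(2) at level $d'$. If $k>k'$, apply Theorem 12(2) with $k'$ in place of $k$. q.e.d.

## 4. CONCLUSIONS

For additive languages, the cost of eliminating quantifier blocks is now known exactly. One block can be removed from a learner with $c$ mind changes by using $c+1$ machines, and in general not by using fewer. No finite team can remove two blocks, even from a learner that outputs a single hypothesis. Some restriction on the language is necessary, since $\mathcal R\in Q_1EX[+,\times]$ by [9].

Three problems are not settled here. We do not know whether $2^{2^k}$ can be replaced by $k+1$ in Theorem 12(3). We do not know whether Theorem 7 extends to all the decidable languages studied in [6]. Finally, our method does not address the question of [11] on the number of quantifiers in $[+,\times]$.

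## SUMMARY

Let $L$ be additive and $d\in\mathbb N$.

Number of blocks, for all $a,c\in\mathbb N\cup\{*\}$:

$$Q_0EX^a_c[L]\subset Q_1EX^a_c[L]\subset Q_2EX^a_c[L]\subset Q_3EX^a_c[L]\subset\dots$$

Elimination of blocks, for all numbers $c\ge1$:

$$Q_{d+1}EX_0[L]\subset Q_dEX[L],\qquad Q_{d+1}EX_c[L]\ \#\ Q_dEX[L],\qquad Q_{d+2}EX_0[L]\ \#\ Q_dEX[L]$$

Teams:

$$Q_{d+1}EX_c[L]\subseteq Q_dEX[L]_{team}(n)\iff n>c$$

Number of quantifiers:

$$Q^1_1EX[L]\subset Q^2_1EX[L]\subset Q^3_1EX[L]\subset\dots,\qquad Q^1EX[L]\subset Q^2EX[L]\subset Q^3EX[L]\subset\dots$$
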